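# The Price of a False Unimodality Assumption in Ordinal Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Contiguous prediction sets over $K$ ordered classes can be obtained by training a classifier with unimodal outputs and calibrating it conformally. The known size guarantee for this method requires the true label distribution to be unimodal. We determine what happens when that distribution is arbitrary. The resulting sets still match the size of the best intervals once miscoverage is inflated by a factor that depends on the training loss. The worst-case factor is $\ln K-\ln\ln K+O(1)$ for cross-entropy and $(1+o(1))\sqrt K/2$ for the Brier score. For power scores with exponent $\beta<1$ it is bounded, and under marginal coverage it tends to $\max\{2,(1-\beta)^{-1/\beta}\}$. No separable proper score has a limit below 2. We also prove sharp size bounds at equal coverage, and a finite-sample guarantee in terms of excess risk.

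## 1 Introduction

A prediction of a disease grade, an age or a shoe size is easiest to use when it is a range of consecutive classes. The COPOC method of Dey, Merugu and Kaveri [5] produces such ranges. It trains a network with cross-entropy, using a final layer that can output exactly the positive unimodal distributions. It then applies a conformal procedure, APS [13] or LAC [14]. When the true distribution is unimodal and the fitted CDF is uniformly within $\delta$ of it, Theorem 1 of [5] compares the APS set at miscoverage $\alpha$ with the shortest interval at miscoverage $\alpha-4\delta-\frac1{n+1}$, where $n$ is the calibration size.

Estimated label distributions on ordinal benchmarks often have several peaks [17, 20]. For such distributions, there may be no unimodal model with small $\delta$. Conformal coverage survives, but it is unclear how large the sets become. Training must commit to one peak, and the loss chooses it with no reference to set size. We ask how much that choice can cost. Our contributions are as follows.

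1. For every power score, we reduce the worst case over all label distributions to one family: a spike, an empty gap and a flat block.
2. We determine the inflation of miscoverage needed to match the optimal interval size. For APS the formula is exact for each $K\ge4$, up to rounding one parameter. Cross-entropy lies on the boundary between a bounded and a polynomial factor.
3. We find the worst-case size at equal coverage. If the shortest 90% interval has $L$ classes, it is asymptotically $\frac89L^{9/8}$ for cross-entropy, unbounded for the Brier score, and $\frac{10}9L$ for the score with $\beta=-1$.
4. We prove a split-conformal oracle inequality for any trained unimodal model. It depends on excess risk over the best *unimodal* model, which can vanish even when the truth is far from unimodal.

## 2 Misspecified Contiguous Prediction Set Problem

**Notation:** The classes are $[K]=\{1,\dots,K\}$ with $K\ge4$. An interval is a possibly empty set of consecutive classes. We write $p_k(\mathbf x)=\mathbf P[Y=k\mid X=\mathbf x]$ and drop $\mathbf x$ when it is fixed. The masses of a set $S$ under $p$ and under a model $q$ are $P(S)$ and $Q(S)$. Let $\mathcal U$ be the set of strictly positive unimodal distributions on $[K]$. We assume only that $p_1(\mathbf x),p_K(\mathbf x)>0$, so that the minima below are attained.

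**Losses.** Let $w$ be continuous and positive on $(0,\infty)$, and let $\varphi''=w$. The associated *separable proper score* is
$$\ell(q,y)=-\varphi'(q_y)+\sum_k\big(q_k\varphi'(q_k)-\varphi(q_k)\big).$$
The *power score* with exponent $\beta\in\mathbb R$ has $w(\lambda)=\lambda^{\beta-2}$ (cf. [3]). It is cross-entropy for $\beta=1$ and the Brier score for $\beta=2$. For $\beta=-1$ it is $\frac12q_y^{-2}-\sum_kq_k^{-1}$.

A *population fit* minimizes $R(q)=\sum_yp_y\ell(q,y)$ over $\mathcal U$ at every input. This is the target of training with unlimited data and capacity.

**Prediction sets.** A *threshold set at $\lambda>0$* is either $\{k:q_k\ge\lambda\}$ or $\{k:q_k>\lambda\}$, chosen by an independent coin. It is always an interval. The population versions of randomized APS and LAC, with tied classes kept together, are as follows.

- $S^{\rm APS}_\alpha$ chooses $\lambda$ and the coin separately at each input, so that $\mathbf E\,Q(S)=1-\alpha$.
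- $S^{\rm LAC}_\alpha$ uses one $\lambda$ and one coin for all inputs, so that marginal coverage is $1-\alpha$.

**Oracles.** Let $L_\alpha(\mathbf x)$ be the size of the shortest interval with $P(I)\ge1-\alpha$. This is the oracle of [5]. Let $\mathrm{OPT}(\alpha)$ be the infimum of $\mathbf E|I(X)|$ over all randomized interval rules with $\mathbf P[Y\notin I(X)]\le\alpha$.

The *prices* $c^{\rm APS}(K)$ and $c^{\rm LAC}(K)$ of a loss are the infima of the $c\ge1$ for which, respectively,
$$\mathbf E|S^{\rm APS}_{c\alpha}(\mathbf x)|\le L_\alpha(\mathbf x)\quad(\alpha\le\tfrac12),\qquad\qquad \mathbf E|S^{\rm LAC}_{c\alpha}(X)|\le \mathrm{OPT}(\alpha)$$
hold for all distributions, all population fits and all $\alpha$ with $0<c\alpha<1$.

## 3 Related Work

**Conformal Prediction.** Ordinal-APS [10] and min-CPS [19] build intervals around the most likely class of an unconstrained model. LMO-CPS [20] allows several intervals. The length guarantees in [19, 20] concern predicted probability mass. Haas et al. [8] use the ranked probability score for calibration. Gao et al. [7] compete with the true optimal unions of intervals, given an accurate conditional CDF estimate. Our guarantees concern the true distribution and allow the model's CDF to remain inaccurate. Zhang and Bates [18] relate Shannon information to set-valued prediction through an integral representation.

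**Unimodal Estimation.** Universal unimodal output layers appear in Yamasaki [16] and in [5]. The attraction of unimodal likelihoods to spikes is classical; see Birgé [4]. Balabdaoui and Jankowski [1] show that the discrete unimodal MLE converges to a projection under misspecification.

For a fixed mode, the projection is an isotonic regression and does not depend on the loss [2]. Its level sets maximize excess mass [11, 12]. Jordan, Mühlemann and Ziegel [9] develop this theory using the mixture representation of [6], and show that independence from the loss fails when the mode is free. Lemma 1 below adapts these known facts. Our contribution begins with Lemma 2, which bounds the damage done by the selected mode.

## 4 Solution Approach

We first describe the fit for a given mode, and then control which modes a loss can select. Complete proofs are in Appendix A.

### 4.1 Prediction Sets from a Population Fit

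Define
$$g_\lambda(S)=P(S)-\lambda|S|,\qquad G_m(\lambda)=\max\{g_\lambda(J):J\text{ is empty or an interval containing }m\}.$$

**Lemma 1.** *For each $m$ there is $q^m\in\mathcal U$ with mode $m$ whose threshold sets $S$ at every $\lambda>0$ satisfy $g_\lambda(S)=G_m(\lambda)$ and $P(S)=Q^m(S)$. For every $q\in\mathcal U$ and every $i$,*
$$R(q)-R(q^i)=\int_0^\infty\big[G_i(\lambda)-g_\lambda(\{q\ge\lambda\})\big]w(\lambda)\,d\lambda.\tag{1}$$
*A population fit exists, and any population fit with mode $m$ equals $q^m$.*

*Proof Sketch:* The largest maximizers defining $G_m$ are nested, so they are the level sets of one distribution. □

In particular, $S^{\rm APS}_\alpha$ has conditional coverage exactly $1-\alpha$, whatever the shape of $p$.

### 4.2 The Choice of Mode

For $0<u<v$, define the generalized logarithmic mean [15]
$$M(u,v)=\Big(\frac1{v-u}\int_u^v s^{-\beta}ds\Big)^{-1/\beta},\qquad \mu(z)=M(z,1).$$
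We take limits when $\beta=0$ or $u=v$. The mean is homogeneous, strictly increasing in each argument, and lies between $u$ and $v$. For $\beta<1$ it extends continuously to $u=0$, with $\mu(0)=(1-\beta)^{1/\beta}$, read as $1/e$ at $\beta=0$.

**Lemma 2.** *Let $m$ be a mode of a population fit for a power score. Let $I$ be an interval with $|I|=L$ and $P(I)=b\ge\frac12$. Suppose that $g_{\lambda_0}(I)-G_m(\lambda_0)\ge\lambda_0\Delta$ for some $\lambda_0,\Delta>0$. Then there is $\xi_0>1$ with*
$$\xi_0\le\frac{1-b}{\lambda_0},\qquad \xi_0+\Delta\le K-L,\qquad(2b-1)\xi_0\le(1-b)(L+\Delta-1),\tag{2}$$
*such that for every $\xi\ge\xi_0$, with $d=\xi+\Delta$ and $T=L+d-1$,*
$$\frac{M(1,d)}{M(L,T)}\le\frac\xi T.\tag{3}$$

*Proof Sketch:* Condition (3) says that the loss prefers a spike of weight $\xi$ to a flat block of weight $T$ and length $L$ at distance $d$. Move the mode to the nearest endpoint of $I$. After rescaling $\lambda$, this gains at least as much excess mass, at every threshold, as moving from that spike to that block. Since the move cannot lower the risk, (3) holds. □

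### 4.3 The Price in Miscoverage

Define
$$\kappa_\beta(K)=\max_{1\le d\le K-1}\frac{\mu\big(\frac{K-d}{K-1}\big)}{\mu(1/d)},\tag{4}$$
and let $\kappa^\circ_\beta(K)$ be the same maximum over integers $d$.

**Theorem 1.** *(a) For every power score,*
$$\kappa_\beta^\circ\le c^{\rm APS}\le\kappa_\beta,\qquad \kappa_\beta^\circ\le c^{\rm LAC}\le\max\{2,\kappa_\beta\}.$$

*(b) For every separable proper score, $\liminf_{K\to\infty}c^{\rm LAC}(K)\ge2$.*

*(c) As $K\to\infty$, the prices are as follows.*

| Loss | $c^{\rm APS}$ | $c^{\rm LAC}$ |
|---|---|---|
| $\beta<1$ | $\to(1-\beta)^{-1/\beta}$ | $\to\max\{2,(1-\beta)^{-1/\beta}\}$ |
| Cross-entropy | $\ln K-\ln\ln K+O(1)$ | $\ln K-\ln\ln K+O(1)$ |
| $\beta>1$ | $\Theta(K^{1-1/\beta})$ | $\Theta(K^{1-1/\beta})$ |

*The limits in the first row are upper bounds for every $K$. For the Brier score, $\kappa_2(K)=K/(2\sqrt{K-1})$, which equals $c^{\rm APS}$ when $K$ is even.*

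*Proof Sketch:* Lemma 2 gives $1-G_m(\lambda)\le\kappa_\beta P(I^c)+\lambda|I|$ whenever $P(I)\ge\frac12$. This inequality is linear in miscoverage and size, so it can be averaged over inputs. Spike-and-block distributions give the lower bounds. □

The limiting marginal price is 4 at $\beta=\frac12$ and $e$ at $\beta=0$. It takes the optimal value 2 for every $\beta\le-1$.

### 4.4 The Price in Size

**Theorem 2.** *Fix $\alpha<\frac12$ and put $\theta=\alpha/(1-\alpha)$. For a population fit under a power score, let $N=\mathbf E|S_\alpha^{\rm APS}(\mathbf x)|$ and $L=L_\alpha(\mathbf x)$.*

*(a) If $L\le1/\theta$, then $N\le L$.*

*(b) If $\beta<1$, then $N\le1+C_\beta L$. Here $C_\beta=(1-\theta)/y_*$, and $y_*\in(0,1)$ is the unique root of $\mu(0)(1-y)=\theta\mu(y)$. In particular,*
$$C_{1/2}=\frac1{(1-\alpha)(1-2\alpha)},\qquad C_{-1}=\frac1{1-\alpha},\qquad \lim_{\beta\to-\infty}C_\beta=1.$$

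*(c) For cross-entropy, $N\le1+(1-\theta)L^{(1-\alpha)/(1-2\alpha)}$.*

*(d) If $\beta>1$ and $L>\theta^{-\beta/(\beta-1)}$, then for every large $K$ some distribution with oracle size $L$ has $N=1+(1-\theta)(K-1)$.*

*In (b) and (c), the supremum of $N$ over $K$ and $p$ is asymptotic to the stated bound as $L\to\infty$.*

*Proof Sketch:* Apply Lemma 2 with $\Delta=N-L$ and solve (3). □

### 4.5 Trained Models and Finite Samples

Let $\hat q(\mathbf x)\in\mathcal U$ be any model, fixed before calibration. Its excess risk over the best unimodal model is
$$\varepsilon=\mathbf E_X\Big[R(\hat q(X))-\min_{q\in\mathcal U}R(q)\Big].$$
We run LAC with a small jitter $\tau\in(0,\frac12]$. Given $n$ i.i.d. calibration pairs, form $V_i=e^{\tau U_i}\hat q_{Y_i}(X_i)$ with independent $U_i\sim\mathrm{Unif}[0,1]$. Let $\hat t$ be the $j$-th smallest $V_i$, where $j=\lfloor\alpha(n+1)\rfloor\ge1$. With a fresh uniform $U$, output the interval
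$$\hat S(\mathbf x)=\{k:e^{\tau U}\hat q_k(\mathbf x)\ge\hat t\}.$$

**Theorem 3.** *Let $\bar c=1+\ln K$ for cross-entropy, and $\bar c=\max\{2,(1-\beta)^{-1/\beta}\}$ for $\beta<1$. Then $\mathbf P[Y\in\hat S(X)]\ge1-\alpha$. Fix $\gamma\in(0,1)$ and put*
$$\zeta=2\tau+\frac\varepsilon\tau+\frac1n+\sqrt{\frac{\ln(1/\gamma)}{2n}}.$$
*If $\zeta<\alpha$, then with probability at least $1-\gamma$,*
$$\mathbf E\big[\,|\hat S(X)|\ \big|\ \hat t\,\big]\le\mathrm{OPT}\Big(\frac{\alpha-\zeta}{\bar c}\Big).$$

*Proof Sketch:* Identity (1) splits $\varepsilon$ into an error in the mode and an error in the level sets. The comparison behind Lemma 2 controls the first. Averaging over the jitter controls the second. □

The remainder $\zeta$ has no explicit dependence on $K$. For small $\varepsilon>0$, taking $\tau=\sqrt{\varepsilon/2}$ makes it $O(\sqrt\varepsilon+n^{-1/2})$ at fixed $\gamma$. By Theorem 1, $\bar c$ is asymptotic to the population price.

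## 5 Role of the Unimodality Assumption

The datasets in [5] have at most ten classes, and the main experiments there use 90% coverage. In that regime, Theorem 2(a) gives $N\le L$ for every label distribution, since the remaining case $L=K=10$ is trivial. At the population level, randomized APS therefore matches the oracle of [5] without any unimodality.

Now consider methods whose intervals must contain the most likely class, as in [10, 19], and give them the true $p$. Apply Lemma 4 of the appendix with $d=L=K/2\ge4$ and $a=1/L$. The spike is the most likely class and $\xi\le3$, so (7) shows that these methods need an inflation factor of at least $K/6$. Unimodal training with cross-entropy needs only about $\ln K$, because it can place its mode away from the most likely class.

## 6 Conclusion, Broader Impact, and Limitations

Unimodal models yield efficient intervals for arbitrary label distributions, at a price set by the training loss. A change of loss makes that price independent of the number of classes. This is relevant to fine ordinal scales, where unimodality is hard to justify.

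**Limitations:** The results are worst-case and theoretical. We do not bound $\varepsilon$ for a particular network, and scores with $\beta<1$ may be harder to optimize because they heavily penalize small predicted probabilities. The upper bounds concern expected sizes of randomized sets, which may be empty. If $p$ itself can be estimated, the mode can instead be fixed at a median; our results concern the mode that training selects. Non-separable losses remain open.

# APPENDIX

## A Theoretical Analysis

### A.1 Proof of Lemma 1

The sets admissible for $G_m$ are closed under union and intersection. If $J$ is a maximizer at $\lambda$ and $J'$ is a maximizer at $\lambda'\ge\lambda$, then
$$g_\lambda(J\cup J')-g_\lambda(J)=g_\lambda(J'\setminus J)\ge g_{\lambda'}(J'\setminus J)=g_{\lambda'}(J')-g_{\lambda'}(J\cap J')\ge0.$$
Hence there is a largest maximizer $J_\lambda$, and it shrinks as $\lambda$ grows. It is $[K]$ for $\lambda<\min(p_1,p_K)/K$ and empty for $\lambda>1$.

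Put $q^m_k=\max\{\lambda:k\in J_\lambda\}$; the maximum is attained by continuity. Then $\{q^m\ge\lambda\}=J_\lambda$, so $q^m$ is positive and unimodal with mode $m$. The function $G_m$ is piecewise linear, with slope $-|J_\lambda|$ away from its breakpoints. Thus
$$P(J_\lambda)-\lambda|J_\lambda|=G_m(\lambda)=\int_\lambda^\infty|J_t|\,dt=\sum_k(q_k^m-\lambda)_+=Q^m(J_\lambda)-\lambda|J_\lambda|.$$
So $P(J_\lambda)=Q^m(J_\lambda)$, and $q^m$ sums to one. The claims for $\{q^m>\lambda\}$ follow by taking limits from the right.

Next, $\partial R/\partial q_k=(q_k-p_k)w(q_k)$. Integrating each coordinate from $q^i_k$ to $q_k$ gives (1). The integrand of (1) vanishes near zero and for $\lambda>1$.

If $q$ has mode $m$, the integrand with $i=m$ is nonnegative. Therefore the best of $q^1,\dots,q^K$ is a population fit. Away from breakpoints, all maximizers have the same size and lie in $J_\lambda$, so they equal $J_\lambda$. Hence $R(q)=R(q^m)$ forces $q=q^m$. □

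### A.2 The Spike and the Block

For real $L\ge1$ and $1<\xi<d$, put $T=L+d-1$ and
$$H(t)=(\xi-dt)_++(T-Lt)_+-(\xi-t)_+-(T-Tt)_+.$$
Equivalently,
$$H(t)=\begin{cases}(dt-\xi)_+,&0\le t\le1,\\ (T-Lt)_+-(\xi-t)_+,&t\ge1.\end{cases}\tag{5}$$

**Lemma 3.** *The integral $\int_0^\infty H(t)t^{\beta-2}\,dt$ has the sign of $M(1,d)/M(L,T)-\xi/T$.*

*Proof.* We have
$$H(t)=\int_L^Tt\,\mathbf 1\{st<T\}\,ds-\int_1^dt\,\mathbf 1\{st<\xi\}\,ds,$$
and $H=0$ below $\xi/d$. Let $\psi(t)=t^\beta/\beta$, or $\ln t$ when $\beta=0$. Multiply by $t^{\beta-2}$ and integrate over $t\ge\xi/d$. Both ranges of $s$ have length $d-1$, so the lower limits cancel. The result is
$$\int_L^T\psi(T/s)\,ds-\int_1^d\psi(\xi/s)\,ds=(d-1)\Big[\psi\Big(\frac T{M(L,T)}\Big)-\psi\Big(\frac\xi{M(1,d)}\Big)\Big].$$
The claim follows because $\psi$ is strictly increasing. □

**Lemma 4.** *Let $d,L\ge2$ be integers, $K=d+L$ and $T=K-1$. Let $p$ put mass $a$ on class 1 and spread $b=1-a$ uniformly over the last $L$ classes. Suppose $\xi=aT/b$ lies in $(1,d)$. Then every population fit is one of*
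$$q^1=(a,\tfrac bT,\dots,\tfrac bT),\qquad q^K=(\tfrac ad,\dots,\tfrac ad,\tfrac bL,\dots,\tfrac bL),$$
*and $G_K(\lambda)-G_1(\lambda)=\frac bTH(\lambda T/b)$. For a power score, $q^1$ is the unique fit if*
$$a/b>M(1,d)/M(L,T).\tag{6}$$
*Every random interval $S$ with miscoverage $\alpha'$ that is empty or contains class 1 satisfies*
$$\mathbf E|S|\ge K-\alpha'T/b.\tag{7}$$
*APS applied to $q^1$ attains equality when $\alpha'\le b$. The right side of (7) exceeds $L$ exactly when $\alpha'<ad/\xi$.*

*Proof.* We have $a>b/T$ and $a/d<b/L$. Direct maximization gives
$$G_1(\lambda)=\max\{0,a-\lambda,1-K\lambda\}=(a-\lambda)_++(b-T\lambda)_+.$$
For every $m$ in the block it gives
$$G_m(\lambda)=\max\{0,b-L\lambda,1-K\lambda\}=(a-d\lambda)_++(b-L\lambda)_+.$$
These formulas identify $q^1$, $q^K$ and $G_K-G_1$.

The set of modes of a fit has positive $P$-mass by Lemma 1, so it meets the spike or the block. There are thus no other candidates. Criterion (6) follows from (1) and Lemma 3.

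At $\lambda=b/T$ we have $1-\alpha'-\lambda\mathbf E|S|\le G_1(\lambda)=1-K\lambda$, which is (7). For $\alpha'\le b$, APS mixes the two maximizers $\{1\}$ and $[K]$. □

### A.3 Proof of Lemma 2

**Step 1: moving the mode.** This step does not use the optimality of $m$. The hypothesis implies $m\notin I$. By symmetry, assume $m<i=\min I$. Put $a=P([1,i-1])$, so $0<a\le1-b\le b$. Define
$$A(\lambda)=\max\{g_\lambda(J):J\text{ is empty or an interval with }m\in J\subseteq[1,i-1]\},$$
$$B(\lambda)=\min_{l\le m}\big\{-g_\lambda([l,i-1])\big\},\qquad D(\lambda)=G_i(\lambda)-G_m(\lambda).$$

The function $A$ is convex and nonincreasing, with $A(0)=a$. Since nonempty sets have at least one element,
$$A(\lambda')\le\big(A(\lambda)-(\lambda'-\lambda)\big)_+\qquad(\lambda'\ge\lambda\ge0).\tag{8}$$
The function $B$ is concave, with $B(0)=-a$ and $B(\lambda)\le\lambda(i-1)-a$. Also, $B(\lambda)/\lambda$ is nondecreasing.

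We claim that
$$D(\lambda)\ge\min\big\{B(\lambda)_+,\ (b-L\lambda)_+-A(\lambda)\big\}.\tag{9}$$
Let $J$ attain $G_m(\lambda)$. If $i\in J$, both $J$ and $J\cap[i,K]$ are admissible for $G_i$, so $D\ge B_+$. If $i\notin J$, then $G_m=A$, while $G_i\ge(b-L\lambda)_+$. This proves (9).

Put $F(\lambda)=b-L\lambda-A(\lambda)$, a concave function with $F(0)\ge0$. Since $G_m\ge A$ and $G_m\ge g_\lambda(I)-B$, the hypothesis gives $F(\lambda_0)\ge\lambda_0\Delta$ and $B(\lambda_0)\ge\lambda_0\Delta$. Hence $B(\lambda)\ge\lambda\Delta$ for all $\lambda\ge\lambda_0$.

Let $\lambda_1\in[\lambda_0,1]$ be the largest $\lambda$ with $F(\lambda)\ge\lambda\Delta$, and put $\xi_0=a/\lambda_1$. Then
$$A(\lambda_1)=b-\lambda_1(L+\Delta).\tag{10}$$
The first inequality of (2) is immediate. The second follows from $\lambda_1\Delta\le B(\lambda_1)\le\lambda_1(i-1)-a$ and $i-1\le K-L$.

For $0\le t\le1$, concavity gives $F(\lambda_1t)\ge\lambda_1\Delta t$ and $B(\lambda_1t)\ge\lambda_1\Delta t-a(1-t)$. By (9),
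$$D(\lambda_1t)\ge\lambda_1\big(\Delta t-\xi_0(1-t)\big)_+\qquad(0\le t\le1).\tag{11}$$

**Step 2: using optimality.** By (1), $\int Dw\le0$. In view of (11), there must be $t_2>1$ with $D(\lambda_1t_2)<0$. Then (9) gives
$$A(\lambda_1t_2)>(b-L\lambda_1t_2)_+.\tag{12}$$
In particular $A(\lambda_1)>0$, so (8) gives $A(\lambda_1)\le a-\lambda_1$. This shows $\xi_0>1$. Together with (10), it also shows
$$b-a\le\lambda_1(L+\Delta-1).\tag{13}$$
Multiplying by $\xi_0$ and using $a\le1-b$ proves the third inequality of (2).

**Step 3: comparison with $H$.** Fix $\xi\ge\xi_0$, $d=\xi+\Delta$ and $T=L+d-1$. We show that
$$D(\lambda_1t)\ge\lambda_1H(t)\qquad(t>0).\tag{14}$$
For $t\le1$ this follows from (5) and (11).

For $t\ge1$, write $u(t)=T-Lt$ and $v(t)=\xi-t$, so that $H=u_+-v_+$. The difference $u-v$ is nonincreasing and equals $\Delta$ at $t=1$. Thus $\lambda_1H(t)\le\lambda_1\Delta\le B(\lambda_1t)$, which handles the first term in (9).

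For the second term, put $\eta=T-b/\lambda_1$, which is nonnegative by (13). By (8) and (10),
$$b-L\lambda_1t=\lambda_1(u(t)-\eta),\qquad A(\lambda_1t)\le\lambda_1(v(t)-\eta)_+.$$
It remains to check that $(u-\eta)_+-(v-\eta)_+\ge u_+-v_+$.

*Case 1: $u(t)<v(t)$.* The inequality holds because $z\mapsto z_+-(z-\eta)_+$ is nondecreasing.

*Case 2: $u(t)\ge v(t)$.* By (12), $v(t_2)>\eta$ and $v(t_2)>u(t_2)$. Hence $t<t_2$ and $u(t)\ge v(t)>\eta$. Both sides equal $u(t)-v(t)$.

This proves (14). Therefore
$$0\ge\int_0^\infty D(\lambda)\lambda^{\beta-2}\,d\lambda\ge\lambda_1^\beta\int_0^\infty H(t)t^{\beta-2}\,dt,$$
and Lemma 3 gives (3). □

### A.4 Proof of Theorem 1

**Part (a), upper bounds.** Let $m$ be a mode of a fit. We claim that every interval $I$ with $b=P(I)\ge\frac12$ satisfies
$$1-G_m(\lambda)\le\kappa_\beta P(I^c)+\lambda|I|\qquad(\lambda>0).\tag{15}$$
Write $g_\lambda(I)-G_m(\lambda)=\lambda\Delta$. Then (15) says $\lambda\Delta\le(\kappa_\beta-1)(1-b)$. This is clear if $\Delta\le0$, since $\kappa_\beta\ge1$.

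Otherwise, apply Lemma 2 with $\xi=\xi_0$. It gives
$$\lambda\Delta\le(1-b)\Big(\frac d{\xi_0}-1\Big),\qquad \frac d{\xi_0}\le\frac{d\,M(L,T)}{T\,M(1,d)}=\frac{\mu(L/T)}{\mu(1/d)}.$$
Since $L\le K-d$, we have $L/T\le(K-d)/(K-1)$. The last ratio is therefore at most $\kappa_\beta$, proving (15). If $P(I)<\frac12$, then (15) holds with 2 in place of $\kappa_\beta$, because $G_m\ge0$.

For APS at miscoverage $\kappa_\beta\alpha$, with threshold $\lambda$, Lemma 1 and (15) give
$$\kappa_\beta\alpha+\lambda\mathbf E|S|=1-G_m(\lambda)\le\kappa_\beta\alpha+\lambda L_\alpha.$$
For LAC, put $c=\max\{2,\kappa_\beta\}$. The threshold is common to all inputs, so averaging gives $c\alpha+\lambda\mathbf E|S|\le c\alpha+\lambda\mathbf E|I(X)|$ for every interval rule with miscoverage at most $\alpha$.

**Part (a), lower bounds.** The endpoints in (4) give the value 1. For an integer $2\le d\le K-2$, use Lemma 4 with $a/b$ slightly above $M(1,d)/M(L,T)$. This ratio lies strictly between $1/T$ and 1, so $\xi>1$ and $a<\frac12$.

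As $a/b$ decreases to that ratio, $d/\xi$ increases to the $d$-th term of (4). We may assume this term exceeds 1, so that $\xi<d$. By (7), the sets at miscoverage $ca$ have expected size above $L$ whenever $c<d/\xi$. The block has size $L$ and miscoverage $a$. With constant $X$, APS and LAC coincide, so both lower bounds follow.

**Part (b).** We use Lemma 4 with constant $X$.

*Case 1: $\int_0^1w=\infty$.* Fix $L$ and $a<b$, and let $K\to\infty$. The difference $G_K-G_1$ is nonnegative below $b/T$. Above $b/T$ it equals $(b-L\lambda)_+-(a-\lambda)_+$, a fixed function that tends to $b-a>0$ at zero. Hence $\int(G_K-G_1)w\to\infty$, and the fit is $q^K$ for large $K$.

Its threshold sets satisfy $P(S)=Q^K(S)\le|S|b/L$. The set $\{1\}$ shows that $\mathrm{OPT}(b)\le1$. Matching this size requires $1-cb\le b/L$, that is, $c\ge1/b-1/L$. Now let $b\downarrow\frac12$ and $L\to\infty$.

*Case 2: $\int_0^1w<\infty$.* Fix $a<\frac13$ and take $d=\lceil K/2\rceil$. Dominated convergence gives $\int G_Kw\to0$, while $\int G_1w\ge\int(a-\lambda)_+w>0$. So the fit is $q^1$ for large $K$, and (7) gives $c\ge d/\xi\ge b/(2a)$. Since $a$ can be arbitrarily small, the price tends to infinity.

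**Part (c).** For $\beta<1$ we have $\kappa_\beta\le1/\mu(0)$, and the term $d=\lceil\sqrt K\rceil$ tends to this bound.

For $\beta>1$,
$$\mu(1/d)^{-\beta}=\frac{d^{\beta-1}-1}{(\beta-1)(1-1/d)}.$$
So $1/\mu(1/d)$, which increases in $d$, has order $d^{1-1/\beta}$. The numerator of (4) is at most 1, and is at least $\frac12$ at $d=\lfloor K/2\rfloor$. This gives the stated order. For $\beta=2$ we have $\mu(z)=\sqrt z$, and (4) is maximized at $d=K/2$.

For $\beta=1$, put $u=(d-1)/(K-1)$. The ratio in (4) is $\mu(1-u)\,\frac{d\ln d}{d-1}$, where
$$1-u\le\mu(1-u)\le1-\frac u2,\qquad \ln d\le\frac{d\ln d}{d-1}\le1+\ln d.$$
Taking $d=\lceil K/\ln K\rceil$ gives the lower bound.

For the upper bound, write $d=yK/\ln K$. If $y\le1$, the ratio is at most $1+\ln K-\ln\ln K$. If $y>1$ and $K$ is large, then $u\ge d/(2K)$ and $\ln d\ge\frac12\ln K$. The ratio is then at most $1+\ln K-\ln\ln K+\ln y-y/8$, and $\ln y-y/8$ is bounded above. Parts (a) and (b) now give the table. □

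### A.5 Proof of Theorem 2

**A necessary condition.** Suppose $N>L$. Let $I$ be the oracle interval and $\lambda$ the APS threshold. By Lemma 1, $G_m(\lambda)=1-\alpha-\lambda N$, so Lemma 2 applies with $\Delta=N-L$.

Put $T=(N-1)/(1-\theta)$. The third inequality of (2) gives $\xi_0\le\theta T$. Choose $\xi=\theta T$. Then $\xi+\Delta+L-1=T$, and (3) reads
$$M(1,d)\le\theta M(L,T),\qquad d=T-L+1>1.\tag{16}$$

**Its converse.** Suppose integers $T>L\ge2$ satisfy (16) strictly, and $1+(1-\theta)T>L$. Then $\xi=\theta T$ lies in $(1,d)$. Lemma 4 with $a=\alpha$ gives a distribution whose unique fit has $N=1+(1-\theta)T$.

Its oracle size is $L$. Indeed, an interval of mass at least $1-\alpha$ either contains the block, or contains the spike and has at least $d+(1-\theta)L>L$ classes.

**Part (a).** For $L>1$ we have $T<Ld$, so $M(L,T)<L\,M(1,d)$. Then (16) forces $\theta L>1$. For $L=1$, (16) is impossible because $\theta<1$.

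**Part (b).** The function $\mu(0)(1-y)-\theta\mu(y)$ is strictly decreasing, positive at 0 and negative at $1-\theta$. So $y_*$ is unique and $C_\beta>1$, which settles the case $N\le L$.

Since $M(1,d)\ge M(0,d-1)=\mu(0)(T-L)$, (16) gives $L/T\ge y_*$. This is the stated bound. For sharpness, fix $y\in(y_*,1-\theta)$. By homogeneity and continuity, the converse applies to $T=\lfloor L/y\rfloor$ for large $L$. Let $y\downarrow y_*$.

For $\beta=\frac12$ we have $\mu(y)=(1+\sqrt y)^2/4$ and $y_*=(1-2\alpha)^2$. For $\beta=-1$ we have $\mu(y)=(1+y)/2$ and $y_*=1-2\alpha$. As $\beta\to-\infty$, $\mu\to1$ uniformly on $[0,1]$, so $y_*\to1-\theta$.

**Part (c).** Here (16) reads $T\le L(T-L+1)^\theta$. Hence $T\le L^{1/(1-\theta)}$, and $1/(1-\theta)=(1-\alpha)/(1-2\alpha)$. The stated bound is at least $L$ by Bernoulli's inequality, which covers the case $N\le L$.

For fixed $\rho\in(0,1)$ and large $L$, the converse applies to $T=\lfloor\rho L^{1/(1-\theta)}\rfloor$. Let $\rho\uparrow1$.

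**Part (d).** As $T\to\infty$ with $L$ fixed,
$$\Big(\frac{M(1,d)}{M(L,T)}\Big)^\beta=\frac{\int_L^Ts^{-\beta}ds}{\int_1^ds^{-\beta}ds}\to L^{1-\beta}<\theta^\beta.$$
The converse therefore applies to $T=K-1$ for all large $K$. □

### A.6 Proof of Theorem 3

Fix an input and a mode $m$ of $\hat q$. Put $S_\lambda=\{\hat q\ge\lambda\}$ and $r(\lambda)=G_m(\lambda)-g_\lambda(S_\lambda)\ge0$. By (1), the conditional excess risk is $\varepsilon_1+\varepsilon_2$, where
$$\varepsilon_1=\int rw,\qquad \varepsilon_2=\max_i\int(G_i-G_m)w\ge0.$$

**Step 1: an inexact mode.** We claim that for all intervals $I$ and all $\lambda>0$,
$$1-G_m(\lambda)\le\bar c\,P(I^c)+\lambda|I|+2\varepsilon_2.\tag{17}$$
Write $g_\lambda(I)-G_m(\lambda)=\lambda\Delta$. Since $\bar c\ge2$, we may assume that $P(I)\ge\frac12$ and $\lambda\Delta>(\bar c-1)P(I^c)$.

Apply Step 1 of A.3, and put $c=1+\lambda_1\Delta/a>\bar c$. By (11), $D(\lambda_1t)\ge a(ct-1)_+$ for $t\le1$. By (8) and (9), $D(\lambda_1t)\ge-a(1-t/\xi_0)_+$ for $t\ge1$. Hence
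$$\varepsilon_2\ge a\lambda_1^{\beta-1}\big(\Gamma(c)-W\big),$$
where
$$\Gamma(c)=\int_{1/c}^1(ct-1)t^{\beta-2}\,dt,\qquad W=\int_1^\infty(1-t/\xi_0)_+\,t^{\beta-2}\,dt.$$

We check that $W\le\Gamma(\bar c)$.

- For $\beta<1$, we have $W\le1/(1-\beta)$. Direct integration gives $\Gamma\big((1-\beta)^{-1/\beta}\big)=1/(1-\beta)$, and $\Gamma$ is increasing.
- For $\beta=1$, we have $c\,\xi_0=\xi_0+\Delta\le K$ and $\bar c\le K$. So $W\le\ln(K/\bar c)=\bar c-1-\ln\bar c=\Gamma(\bar c)$.

Moreover,
$$\Gamma(c)-\Gamma(\bar c)\ge(c-\bar c)\int_{1/\bar c}^1t^{\beta-1}\,dt\ge\frac{c-\bar c}2.$$
Since $\lambda_1^{\beta-1}\ge1$, we get $a(c-\bar c)\le2\varepsilon_2$. Thus $\lambda\Delta\le a(c-1)\le(\bar c-1)P(I^c)+2\varepsilon_2$, which is (17).

**Step 2: averaging over the jitter.** For a fixed threshold $t>0$, the output is $S_\lambda$ with $\lambda=te^{-\tau U}$. The function $r$ vanishes above 1, and $w(s)\ge1/s$ on $(0,1]$. Therefore
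$$\mathbf E_U\,r(\lambda)=\frac1\tau\int_{te^{-\tau}}^t\frac{r(s)}s\,ds\le\frac{\varepsilon_1}\tau.$$
Also $\lambda|S_\lambda|\le1$, so $(t-\lambda)|S_\lambda|\le e^\tau-1\le2\tau$.

Let $\pi(t)$ and $\sigma(t)$ be the marginal miscoverage and expected size at threshold $t$. Start from
$$P(S_\lambda^c)+\lambda|S_\lambda|=1-G_m(\lambda)+r(\lambda).$$
Apply (17), use $\lambda\le t$ and $2\le1/\tau$, and average over $U$ and $X$. For every $\alpha_0\in(0,1)$ this gives
$$\pi(t)+t\,\sigma(t)\le\bar c\,\alpha_0+t\,\mathrm{OPT}(\alpha_0)+2\tau+\varepsilon/\tau.\tag{18}$$

**Step 3: calibration.** The scores $V_i$ are positive and i.i.d., with continuous CDF $\pi$. So $\pi(\hat t)$ is distributed as the $j$-th smallest of $n$ uniforms. Its mean is $j/(n+1)\le\alpha$, which proves coverage.

By Hoeffding's inequality and $j/n\ge\alpha-1/n$, with probability at least $1-\gamma$,
$$\pi(\hat t)\ge\alpha-\frac1n-\sqrt{\frac{\ln(1/\gamma)}{2n}}.$$
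On this event, (18) with $t=\hat t$ and $\alpha_0=(\alpha-\zeta)/\bar c$ gives $\sigma(\hat t)\le\mathrm{OPT}(\alpha_0)$. □
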